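# Minimum Cuts by Monotone Computation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that the minimum cut value of an undirected graph can be computed without negation, subtraction or branching. For all $n$ and $c$, we give a monotone Boolean circuit of size $\tilde O(n^7)$ and depth $O(\log^2 n)$ that decides whether a simple $n$-vertex graph is $c$-edge-connected. For weighted graphs we give a circuit of polynomial size, built only from min, max and $+$ gates, that outputs the exact minimum cut value for all non-negative real weights. Both circuits are correct on every input. They are nonuniform, since we obtain them by fixing the random choices of a contraction process, and the second has a large exponent. In contrast, a recent lower bound for matching implies that $s$-$t$ minimum cuts and directed minimum cuts need size $2^{n^{1/3-o(1)}}$ in both models. For monotone computation, minimum cut is therefore exponentially easier than maximum flow.

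The construction extends to minimum $r$-way cuts, with size $n^{O(r)}$, and to $s$-$t$ cuts within a factor $\alpha$ of the minimum, with size $n^{O(\alpha)}$. We also show that two features of the weighted circuit are unavoidable. Without max gates the size must be $2^{\Omega(n)}$, and with them the depth must still be $\Omega(n^{1/3})$.

## 1 Introduction

### 1.1 The Problem

Let $V$ be a set of $n\ge2$ vertices, and give each pair $e$ of vertices a weight $w_e\ge0$. For a nonempty proper subset $S$ of $V$, the *cut* $\delta(S)$ is the set of edges with exactly one endpoint in $S$. We write $w(F)$ for the total weight of an edge set $F$, and $\lambda=\lambda(w)$ for the minimum weight of a cut. The minimum over cuts separating $s$ from $t$ is $\lambda(s,t)$, which equals the maximum $s$-$t$ flow value. An unweighted graph is *$c$-edge-connected* if $\lambda\ge c$.

Adding an edge, or raising a weight, never decreases $\lambda$. We ask whether $\lambda$ can be computed efficiently by steps that all share this property.

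There are two standard ways to make the question precise. A *monotone Boolean circuit* reads one bit per potential edge and uses AND and OR gates. A *$(\min,\max,+)$-circuit* reads the real numbers $w_e$, has no constants, and uses the three operations in its name. Such a circuit is a dynamic program that never subtracts and never branches. In both models gates have two inputs, the *size* is the number of gates, and the *depth* is the length of the longest path from an input to the output.

### 1.2 Motivation

Karger and Stein [KS96] suggested that minimum cut is an inherently easier problem than maximum flow. Their Contraction Algorithm led to a better running time than any flow algorithm of the day. It also placed minimum cut in $\mathcal{RNC}$, while the weighted $s$-$t$ and directed versions are $\mathcal P$-complete [GSS82, KS96]. This evidence rests on the state of the art and on unproved conjectures. For monotone circuits, strong lower bounds can be proved outright, so here the suggestion can be tested.

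Monotone computation also has uses of its own. In *secret sharing*, the links of a network might receive shares from which a set of links can recover a secret exactly when it forms a $c$-edge-connected spanning subgraph. An efficient algorithm for a property is not known to give short shares in general, but a suitable monotone description does.

### 1.3 History

Figure 1 compares earlier bounds with ours.

| model | minimum cut, by enumeration | minimum cut, this paper | $s$-$t$ or directed minimum cut |
|---|---|---|---|
| monotone Boolean (is the value at least $c$?) | $\min(n^{2c},2^n)\,n^{O(1)}$ | size $\tilde O(n^7)$, depth $O(\log^2n)$ | at least $2^{n^{1/3-o(1)}}$ |
| $(\min,\max,+)$ | $2^nn^{O(1)}$ | $n^{O(1)}$ | at least $2^{n^{1/3-o(1)}}$ |
| $(\min,+)$ | $2^nn^{O(1)}$ | at least $2^{\Omega(n)}$ | |

*Figure 1: Circuit sizes. The last column is derived from [CGR+25] in Section 7.*

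#### 1.3.1 Minimum cut algorithms

Minimum cuts can be found by flows, by contracting provably safe edges [NI92], by contracting random edges [Kar93, KS96], or by packing trees [Kar00]. The problem is in $\mathcal{NC}$ [KM97] and can be solved deterministically in almost linear time [Li21]. All of these algorithms branch on their input. Hertrich and Sering [HSe23] removed the branching by computing maximum flows with ReLU networks of polynomial size, but their networks subtract.

The evident monotone circuits either inspect every cut or test connectivity after deleting every set of $c-1$ edges. We know of no earlier polynomial bound for general $c$, or for the weighted problem.

#### 1.3.2 Monotone circuits

A monotone function in $\mathcal P$ need not have small monotone circuits [Raz85, Tar88]. The standard example is a flow problem. Bipartite matching needs linear monotone depth [RW92], and Cavalar, Göös, Riazanov, Sofronova and Sokolov [CGR+25] recently showed that it needs size $2^{n^{1/3-o(1)}}$.

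Jerrum and Snir [JS82] proved exponential lower bounds for $(\min,+)$-circuits; see [HSt26] for a recent extension of that model. The closest precedent for our weighted results concerns the minimum spanning tree. Jukna and Seiwert showed that it needs $(\min,+)$-circuits of size $2^{\Omega(\sqrt n)}$ [JS19], but has $(\min,\max,+)$-circuits of size $O(n^3)$ [JS20].

### 1.4 Our Contribution

We show that the undirected minimum cut has circuits of polynomial size in both models.

The Contraction Algorithm is not itself monotone, because a new edge can steer it to a smaller cut. Sampling edges and testing connectivity is monotone, but only estimates $\lambda$. Our Boolean circuit counts the edges that would *complete* a sample to a connected graph. This count is monotone, and it is the exact value of a cut whenever the sample has two components. It can mislead us when the sample has three or more components. At the right sampling rate, however, that event is much rarer than the survival of a given small cut, and a vote with a suitably biased threshold tells the two apart. The same circuit gives a secret sharing scheme with shares of polynomial size.

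Real weights are harder. A $(\min,\max,+)$-circuit computes continuous functions, so it cannot multiply $w_e$ by a bit that says whether $e$ is in the cut. Nor can it afford to round the weights. We instead keep a running sum that absorbs the weight of each cut edge exactly and is too large to be disturbed by the other edges. For this the circuit must know the sum to within a constant factor at all times, and we show that polynomially many guesses suffice. The resulting size is $O(n^{75})$. We have not tried to optimize the exponent.

### 1.5 Related Work

Several of our tools are borrowed. The description of contraction by exponential arrival times is from [KS96]. Estimates for the number of surviving components, like our Lemma 2.1, come from the study of network reliability [LP72, Kar99]. Fixing random choices to obtain a circuit follows Adleman [Adl78] and, for monotone circuits, Valiant [Val84]. Pinning down a small cut by a few vertices from each side is an idea used by Goldschmidt and Hochbaum [GH88] and by Beideman, Chandrasekaran and Wang [BCW22]. The proof in Section 8.1 uses the parse-tree method of [JS82].

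### 1.6 Presentation Overview

Section 2 gives the facts about contraction that we need, and Section 3 builds the Boolean circuit. The weighted construction has two stages: Section 4 shows how to add up the edges of one cut, and Section 5 shows how to locate the cut. Section 6 treats approximately minimum cuts and multiway cuts. Section 7 shows that several related problems are hard, and Section 8 proves lower bounds for the minimum cut itself.

## 2 The Contraction Process

Given a weighted multigraph, draw independent exponential variables $\tau_e$ of mean 1, and say that edge $e$ *arrives* at time $\tau_e/w_e$. Contracting edges as they arrive is the Contraction Algorithm. The *sample at time $t$* is the set of edges that have arrived by then. It contains each edge independently with probability $1-\exp(-tw_e)$, so it avoids a given edge set $F$ with probability $\exp(-tw(F))$.

We need to know how many components the sample leaves. The *weight* of a partition of the vertices is the total weight of the edges that join different parts.

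**Lemma 2.1** *Let $\rho\ge2$ be an integer. Suppose that a multigraph has at most $n$ vertices, and that every partition of them into $q\ge\rho$ parts has weight at least $\gamma q$. Then the sample at time $t$ has $\rho$ or more components with probability at most $\binom n\rho\exp(-\gamma\rho t)$.*

**Proof:** Let $q_t$ be the number of components at time $t$, and let $\phi(t)=E\big[\binom{q_t}{\rho}\big]$. The partition into components is a finite Markov chain. When it has $q\ge\rho$ parts, two of them merge at a total rate of at least $\gamma q$. A merge reduces $\binom q\rho$ by $\binom{q-1}{\rho-1}=\frac\rho q\binom q\rho$. When $q<\rho$, the binomial coefficient is zero and stays zero. Thus $\phi'(t)\le-\gamma\rho\,\phi(t)$. The lemma follows because $\phi(0)\le\binom n\rho$ and $\Pr[q_t\ge\rho]\le\phi(t)$. □

If the minimum cut is at least 1, we can take $\gamma=1/2$, since each part has weight at least 1 leaving it.

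We also use the following form of the Chernoff bound.

**Lemma 2.2** *Consider $N$ independent events of probability $p$. If $p\ge\eta$, at least $\eta N/2$ of them occur. If $p\le\eta/6$, fewer than $\eta N/2$ occur. Each statement fails with probability at most $\exp(-\eta N/8)$.*

## 3 A Monotone Circuit for Edge Connectivity

Fix a connected *network* $(V,E)$ with $m$ edges, positive real capacities $\kappa_e$, and a threshold $c>0$. The input is a set $X\subseteq E$, given as $m$ bits. We call $X$ *good* if every cut of $(V,X)$ has capacity at least $c$. In the complete graph with unit capacities, the good sets are the $c$-edge-connected graphs.

### 3.1 A Single Test

Figure 2 gives the basic test. The set $R\subseteq E$ is wired into the circuit, so each $y_e$, and hence the test, is a monotone function of $X$.

> **Procedure** `Test`$(R)$
>
> **for** each $e\in E$
> &emsp; $y_e\leftarrow1$ if $e\in X$ and $(V,(X\cap R)\cup\{e\})$ is connected, and $0$ otherwise
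> **accept** if $\sum_e\kappa_ey_e\ge c$, and **reject** otherwise

*Figure 2: Counting the edges that complete a sample*

**Lemma 3.1** *If $X$ is good and $(V,X\cap R)$ has at most two components, then* `Test`$(R)$ *accepts. If $B\subseteq X$ is a cut of $(V,X)$ with capacity less than $c$ and $R\cap B=\emptyset$, then* `Test`$(R)$ *rejects.*

**Proof:** In the first case, take the cut between the two components, or any cut if there is just one component. Every edge of $X$ in this cut has $y_e=1$, and these edges have capacity at least $c$. In the second case no edge of $X\cap R$ crosses the cut, so $y_e=1$ only if $e\in B$. □

### 3.2 Combining the Tests

Give each edge the weight $\kappa_e/c$, and let $R$ be the sample of the whole network at time $t$. Then $R$ is chosen without looking at $X$, yet $X\cap R$ is the sample of $(V,X)$ at time $t$.

For $t=6\ln n$, Lemmas 2.1 and 3.1 show that a good input is rejected with probability at most $\binom n3n^{-9}\le n^{-6}/6$. Any other input is rejected with probability at least $n^{-6}$. This gap already gives a circuit of polynomial size. We get a smaller one by sampling in two stages, so that the sixth power is paid only after few components remain.

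**Theorem 3.2** *For all $n$ and $c$, there is a monotone Boolean circuit of size $O(n^7\log^8n)$ and depth $O(\log^2n)$ that decides whether a simple $n$-vertex graph is $c$-edge-connected. For any fixed network with $m$ edges and arbitrary positive capacities, the good sets are recognized by a monotone circuit of size $m^{O(1)}$ and depth $O(\log^2m)$.*

**Proof:** Let $\rho=O(\log n)$ be the least integer with $\rho!\ge16n^2$, and let $J=\lceil8\rho^6\ln(16n^2)\rceil$. A *trial* draws a sample $R$ at time $2\ln n$ and samples $R_1,\dots,R_J$ at time $6\ln\rho$, all independently. It rejects if at least $J\rho^{-6}/2$ of the tests `Test`$(R\cup R_j)$ reject.

Suppose $X$ is good. By Lemma 2.1, the probability that $X\cap R$ has $\rho$ or more components is at most $\binom n\rho n^{-\rho}\le1/(16n^2)$. Condition on an $R$ that leaves fewer components, and apply Lemma 2.1 to the graph obtained from $(V,X)$ by contracting them. Each $X\cap(R\cup R_j)$ has three or more components with probability at most $\binom\rho3\rho^{-9}\le\rho^{-6}/6$. By Lemmas 3.1 and 2.2, the trial then rejects with probability at most $1/(16n^2)$. Altogether it rejects with probability at most $1/(8n^2)$.

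Suppose instead that $X$ has a cut $B$ of capacity less than $c$. The sample $R$ avoids $B$ with probability at least $n^{-2}$, and each $R_j$ avoids it with probability at least $\rho^{-6}$. By the same two lemmas, the trial rejects with probability at least $n^{-2}(1-1/(16n^2))\ge3/(4n^2)$.

Now let $\eta=3/(4n^2)$. Take $N=\lceil8m/\eta\rceil$ independent trials, and reject if at least $\eta N/2$ of them do. By Lemma 2.2, each input is misclassified with probability at most $\exp(-m)$. There are $2^m$ inputs, so some choice of the samples is correct on all of them. We fix that choice.

It remains to count gates. There are $NJ=O(mn^2\log^7n)$ tests. In each, we form the adjacency matrix of the sampled part of $X$ and compute its reachability relation by repeated squaring. This takes $O(m+n^3\log n)$ gates and depth $O(\log m+\log^2n)$. Adding the edge $\{u,v\}$ yields a connected graph exactly when every vertex is reachable from $u$ or from $v$, so all the $y_e$ cost $O(m+n^3)$ more gates.

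A trial, and the final vote, each accept when sufficiently many of their inputs accept. Such a threshold on $k$ bits has a monotone circuit of size $O(k\log k)$ and depth $O(\log k)$ [AKS83]. With unit capacities the same holds for the threshold inside each test, and $m\le n^2$ gives the first claim. For the second, we use the theorem of Beimel and Weinreb [BW06] that every threshold function with positive weights on $m$ bits has a monotone circuit of size $m^{O(1)}$ and, with fan-in two, depth $O(\log^2m)$. □

### 3.3 Secret Sharing

A *monotone span program* assigns vectors to the input bits, and accepts when the vectors of the bits equal to 1 span a fixed target. Its size is the number of vectors. Over a finite field, a program of size $Z$ gives a perfect secret sharing scheme whose shares total $Z$ field elements [KW93].

**Corollary 3.3** *Over every field and for every $c$, the $c$-edge-connectivity of simple $n$-vertex graphs has a monotone span program of size $n^{O(1)}$.*

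**Proof:** With unit capacities, the three layers of thresholds above the $y_e$ have total depth $O(\log n)$, so they unfold into a monotone formula of polynomial size. Each $y_e$ is the AND of one input bit and at most $n$ undirected $s$-$t$ connectivity functions on the sample with $e$ contracted. Undirected $s$-$t$ connectivity has a program with one vector per edge, and program sizes add under AND and OR [KW93]. □

## 4 Adding Up a Cut

We turn to real weights. From now on $E$ consists of all $m=\binom n2$ pairs of vertices.

A $(\min,\max,+)$-circuit can multiply by a positive integer $\mu$ with $O(\log\mu)$ additions. It can select the $\ell$th smallest of several values with a sorting network. We use the constants $0$ and $\infty$ freely, since rules such as $\min(\infty,a)=a$ and $0+a=a$ eliminate them from any circuit with a nonconstant output. Every function $g$ computed by a circuit is continuous and *homogeneous*, meaning that $g(\theta w)=\theta g(w)$ for $\theta>0$. In the analysis we may therefore scale the cut of interest to have weight 1.

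A *labeling* $\chi$ assigns labels from $\{1,\dots,r\}$, where $r\ge2$, to some of the vertices, and uses every label. The labeled vertices are its *terminals*. A *completion* of $\chi$ extends it to all of $V$, and the *cut* of the completion is the set of edges whose endpoints have different labels. Let $\lambda(\chi)$ be the minimum weight of such a cut. The case $r=2$ suffices until Section 6.

In place of a sample we use *multipliers* $\xi_e\in(0,M]$, one for each edge. An edge is *heavy* if $\xi_ew_e\ge1$ and *light* if $\xi_ew_e\le1/8$. If $\xi_e=t/\tau_e$, the heavy edges are those that arrive by time $t$, and the light edges are those that do not arrive before time $8t$. In this section $\xi$ and $\chi$ are fixed.

### 4.1 Signals

Let $L=\lceil\log_2m\rceil$. For $0\le k\le L$, define
$$d_k(u,v)=\max_P\ \min_{e\in P}\ \lceil2^{-k}\xi_e\rceil\,w_e,$$
where $P$ ranges over the paths from $u$ to $v$, and set $d_k(u,u)=\infty$. Once the edges have been multiplied, the $(\max,\min)$ form of the Floyd–Warshall recurrence computes $d_k$ for all pairs with $O(n^3)$ gates.

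The *signal* of an edge $e=\{u,v\}$ at level $k$ is
$$z_k(e)=\max_{(s,s')}\ \min\big(d_k(s,u),\,d_k(v,s')\big),$$
where $(s,s')$ ranges over ordered pairs of terminals with different labels. We also set $z_*=\max_{(s,s')}d_0(s,s')$.

The signal takes the place of the bit $y_e$. It will be large on the edges of a cut and small elsewhere, though it need not be zero there. We use it to update a running sum $a$ by the rule
$$a\leftarrow\max\big(a,\ \min(a+w_e,\ z_k(e))\big).$$
This adds exactly $w_e$ if $z_k(e)\ge a+w_e$, and changes nothing if $z_k(e)\le a$. Large and small signals may differ by only a constant factor. The level $k$ must therefore follow the sum as it grows.

### 4.2 Schedules

If the edges were processed in one fixed order, we would have to guess the roughly $\log m$ positions at which the sum doubles. That gives $m^{\Theta(\log m)}$ possibilities. We do better by guessing the order as well.

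Assign the edges to distinct leaves of a complete binary tree of depth $L$, and identify each node with the set of edges below it. A *schedule* consists of

- an edge $f$,
- a leaf-to-root path $I_0\subseteq I_1\subseteq\dots\subseteq I_L=E$, and
- integers $k_0\ge k_1\ge\dots\ge k_L=0$, with consecutive terms differing by at most 1.

There are at most $m\cdot2^L\cdot2^L\le4m^3$ schedules. Given one, we write $J_{-1}=\{f\}$ and $J_j=I_j\cup\{f\}$.

**Lemma 4.1** *Let $\beta$ be a non-negative vector on $E$ with $\beta(E)=1$. There is a schedule in which $f$ maximizes $\beta_f$ and*
$$\beta(J_j)\le2^{-k_j}\le4\,\beta(J_{j-1})\qquad\text{for }0\le j\le L.$$

**Proof:** Choose $f$ to maximize $\beta_f$. Walk down from the root, always moving to the child $I$ with the larger value of $\beta(I\setminus\{f\})$. Then $\beta(J_j)\le2\beta(J_{j-1})$ for $j\ge1$. This also holds for $j=0$, since $J_0$ contains at most one edge besides $f$.

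Define $k_j$ by $2^{-k_j-1}<\beta(J_j)\le2^{-k_j}$. Then $k_L=0$, and $k_{j-1}-k_j\in\{0,1\}$ for $j\ge1$. Finally, $2^{-k_j}<2\beta(J_j)\le4\beta(J_{j-1})$. □

### 4.3 The Summation Circuit

Procedure `Add-Up` in Figure 3 tries every schedule and takes the smallest result. An unsuitable schedule may lose part of the sum, and we must keep it from winning the minimum. A loss can occur only when the sum reaches the bound $2^{-k_j}$ that the schedule predicted. The variable $b_\sigma$ records that event as a value of at least 1.

> **Procedure** `Add-Up`$(\xi,\chi)$
>
> **for** each schedule $\sigma$
> &emsp; $a\leftarrow w_f$; $\ b_\sigma\leftarrow0$
> &emsp; **for** phase $j=0,\dots,L$
> &emsp;&emsp; **for** each $e\in J_j\setminus J_{j-1}$
> &emsp;&emsp;&emsp; $a\leftarrow\max(a,\min(a+w_e,z_{k_j}(e)))$
> &emsp;&emsp; $b_\sigma\leftarrow\max(b_\sigma,2^{k_j}a)$
> **return** $\max(z_*,\min_\sigma b_\sigma)$

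*Figure 3: Adding up a cut without branching*

No loop depends on $w$, so the procedure describes a circuit. The signals cost $O((n^4+m\log M)\log n)$ gates, and the schedules cost $O(m^4)=O(n^8)$.

**Lemma 4.2** *Suppose that some completion of $\chi$ has a cut $C$ with $w(C)=1$, all of whose edges are light. Then* `Add-Up`$(\xi,\chi)\le1$.

**Proof:** Let $\beta$ equal $w$ on $C$ and zero elsewhere, and take the schedule $\sigma$ of Lemma 4.1. Its edge $f$ is a heaviest edge of $C$. Since $\lceil x\rceil\le\max(1,2x)$ for $x>0$, every $e\in C$ satisfies
$$\lceil2^{-k}\xi_e\rceil w_e\le\max(w_f,\ 2^{-k}/4).$$
Any path between vertices with different labels in the completion uses an edge of $C$. The right-hand side therefore bounds $d_k$ on all such pairs. In particular, $z_*\le1$.

Consider an edge $e=\{u,v\}\notin C$ and terminals $s,s'$ with different labels. Since $u$ and $v$ have the same label, either $s$ and $u$ have different labels or $v$ and $s'$ do. Hence, for every $j$,
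$$z_{k_j}(e)\le\max(w_f,\ 2^{-k_j}/4)\le\beta(J_{j-1}).\tag{1}$$

We claim that $a$ never exceeds the $\beta$-weight of the edges processed so far, counting $f$. This holds initially. An edge $e\in C$ raises $a$ by at most $w_e=\beta_e$. An edge $e\notin C$ processed in phase $j$ leaves a value of at most $\max(a,\beta(J_{j-1}))$, by (1), and all of $J_{j-1}$ has already been processed. This proves the claim.

At the end of phase $j$ we thus have $a\le\beta(J_j)\le2^{-k_j}$. It follows that $b_\sigma\le1$. □

**Lemma 4.3** *Suppose that $\lambda(\chi)\ge1$, and that every component of the graph of heavy edges on $V$ contains a terminal. Then* `Add-Up`$(\xi,\chi)\ge1$.

**Proof:** Any two vertices $u,v$ of one component satisfy $d_k(u,v)\ge2^{-k}$. If some component contains terminals with different labels, then $z_*\ge1$ and we are done. Otherwise, give each vertex the label of the terminals in its component. The cut $C$ of this completion has $w(C)\ge1$, and $z_k(e)\ge2^{-k}$ for all $e\in C$ and all $k$.

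Suppose that $b_\sigma<1$ for some schedule $\sigma$. Since $a$ never decreases, we have $a<2^{-k_j}$ after every update in phase $j$. When an edge $e\in C$ is processed in that phase, the minimum of $a+w_e$ and $z_{k_j}(e)$ is therefore less than $z_{k_j}(e)$. So the update adds exactly $w_e$.

The sum starts at $w_f$, and every other edge is processed once, so its final value is at least $w(C)\ge1$. As $k_L=0$, this gives $b_\sigma\ge1$, a contradiction. □

## 5 The Weighted Minimum Cut Circuit

We must now supply multipliers and terminals that meet the conditions of the last two lemmas.

### 5.1 Fixing the Multipliers

For an integer $h\ge1$, call $w$ *$h$-spread* if every partition of $V$ into $q>h$ parts has weight at least $q/(2h)$. A graph with $\lambda\ge1$ is 1-spread. Larger values of $h$ are needed only in Section 6.

As in Section 3, we arrange that a light cut is more likely than a large number of components. There are now infinitely many inputs, so we round them before taking a union bound. The rounding takes place only in the analysis.

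**Lemma 5.1** *For all $n$ and $h$ there are multiplier vectors $\xi^1,\dots,\xi^N\in(0,M]^E$, with $N=O(n^{32h}m\log(nh))$ and $M=O(hm\log n)$, and an integer $1\le\ell\le N$, such that:*

1. *For every non-negative vector $\beta$ with $\beta(E)=1$, at least $\ell$ indices $i$ satisfy $\xi^i_e\beta_e\le1/8$ for all $e$.*
2. *For every $h$-spread $w$, there are fewer than $\ell$ indices $i$ for which the heavy edges under $\xi^i$ leave $32h$ or more components.*

**Proof:** Set
$$\rho=32h,\qquad t=4h\ln n,\qquad M=\lceil8tm\rceil,\qquad\eta=\exp(-8t-1)=\exp(-1)\,n^{-\rho}.$$
Draw each vector independently, with $\xi_e=\min(M,t/\tau_e)$.

For the first property, round each entry of $\beta$ up to a multiple of $1/M$, giving $\tilde\beta$. It suffices to satisfy the inequalities for $\tilde\beta$. They hold if $\tau_e\ge8t\tilde\beta_e$ for all $e$. Since $\tilde\beta(E)\le1+m/M\le1+1/(8t)$, this event has probability at least $\eta$.

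For the second, round each entry of $w$ down to a multiple of $1/M$ and cap it at $n$, giving $\tilde w$. Edges that are heavy for $\tilde w$ are heavy for $w$, so it suffices to treat $\tilde w$. A partition into $q\ge\rho$ parts has $\tilde w$-weight at least
$$\min\Big(n,\ \frac q{2h}-\frac1{8t}\Big)\ge\gamma q,\qquad\text{where }\gamma=\frac1{2h}-\frac1{8t\rho}.$$
An edge that arrives by time $t$ under $\tilde w$ has both $t\tilde w_e/\tau_e\ge1$ and $M\tilde w_e\ge1$, so it is heavy. By Lemma 2.1, the heavy edges leave $\rho$ or more components with probability at most
$$\binom n\rho n^{-2\rho}\exp(1/8)\le\frac{\exp(1/8)}{\rho!}\,n^{-\rho}\le\frac\eta6.$$

There are at most $(nM+1)^m$ rounded vectors of each kind. Take $N=\lceil8(m\ln(nM+1)+1)/\eta\rceil$ and $\ell=\lceil\eta N/2\rceil$. By Lemma 2.2, the probability that a required property fails for some rounded vector is at most $2(nM+1)^m\exp(-\eta N/8)<1$. □

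### 5.2 Choosing the Terminals

Lemma 4.3 needs a terminal in every heavy component, and Lemma 4.2 needs labels that agree with an optimal cut. We obtain the first by maximizing over sets of new terminals, and the second by minimizing over their labels. Figure 4 gives the circuit, which starts from a fixed labeling $\chi_0$.

> **Procedure** `Separate`$(\chi_0,h)$
>
> let $\xi^1,\dots,\xi^N$ and $\ell$ be as in Lemma 5.1
> **for** $i=1,\dots,N$
> &emsp; **for** each $T\subseteq V$ with $|T|<32h$
> &emsp;&emsp; $p_{i,T}\leftarrow$ the minimum of `Add-Up`$(\xi^i,\chi)$ over all $\chi$ that extend $\chi_0$ by labeling the unlabeled vertices of $T$
> &emsp; $p_i\leftarrow\max_Tp_{i,T}$
> **return** the $\ell$th smallest of $p_1,\dots,p_N$

*Figure 4: Separating given terminals*

For each $i$ there are at most $(n+1)^{32h-1}$ sets $T$, each with at most $r^{32h}$ extensions. Since $r\le n$, the circuit has size $n^{O(h)}$. For $h=1$ and $r=2$ its size is $O(n^{34}\log n\cdot n^{31}\cdot n^8)=O(n^{73}\log n)$.

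**Lemma 5.2** *For every $w\ge0$, the value of* `Separate`$(\chi_0,h)$ *is at most $\lambda(\chi_0)$. If $0<\theta\le\lambda(\chi_0)$ and $w/\theta$ is $h$-spread, the value is at least $\theta$.*

**Proof:** For the upper bound, continuity lets us assume that all weights are positive, and homogeneity then lets us assume that $\lambda(\chi_0)=1$. Fix an optimal completion, with cut $C$. Apply Lemma 5.1 to the vector that equals $w$ on $C$ and zero elsewhere. It gives at least $\ell$ indices $i$ for which all edges of $C$ are light. For such an $i$ and any $T$, one of the extensions $\chi$ agrees with the optimal completion, so $p_{i,T}\le1$ by Lemma 4.2. Thus at least $\ell$ of the $p_i$ are at most 1.

For the lower bound, scale so that $\theta=1$. With fewer than $\ell$ exceptions, each $\xi^i$ leaves fewer than $32h$ heavy components. For such an $i$, let $T$ contain one vertex from each component. Every extension $\chi$ has $\lambda(\chi)\ge\lambda(\chi_0)\ge1$, so $p_{i,T}\ge1$ by Lemma 4.3. Thus fewer than $\ell$ of the $p_i$ are below 1. □

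We write $\chi_{st}$ for the labeling whose only terminals are $s$ and $t$, with labels 1 and 2.

**Theorem 5.3** *For every $n$ there is a $(\min,\max,+)$-circuit of size $O(n^{75})$ that outputs $\lambda(w)$ for all non-negative real weights $w$ on $n$ vertices.*

**Proof:** Fix a vertex $s$, and output the minimum of `Separate`$(\chi_{st},1)$ over all $t\ne s$. By Lemma 5.2 the output is at most $\min_t\lambda(s,t)=\lambda$. This settles the case $\lambda=0$. If $\lambda>0$, then $w/\lambda$ is 1-spread, and Lemma 5.2 with $\theta=\lambda$ shows that every term is at least $\lambda$. □

## 6 Approximately Minimum Cuts and Multiway Cuts

The same circuit computes a maximum flow value, provided that this value is not much larger than the minimum cut.

**Theorem 6.1** *For every integer $\alpha\ge1$ and all vertices $s\neq t$, there is a $(\min,\max,+)$-circuit of size $n^{O(\alpha)}$ that outputs $\min(\lambda(s,t),\alpha\lambda)$ for all non-negative weights.*

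**Proof:** Compute $\alpha\lambda$ by Theorem 5.3, and output the smaller of this number and `Separate`$(\chi_{st},\alpha)$. Let $\theta=\min(\lambda(s,t),\alpha\lambda)$. By Lemma 5.2 the output is at most $\theta$. If $\theta>0$, then $w/\theta$ has minimum cut at least $1/\alpha$ and is therefore $\alpha$-spread. Lemma 5.2 then shows that the output is at least $\theta$. □

The *minimum $r$-way cut* value $\lambda_r$ is the least weight of a partition of $V$ into $r$ nonempty parts.

**Theorem 6.2** *For $2\le r\le n$, there is a $(\min,\max,+)$-circuit of size $n^{O(r)}$ that outputs $\lambda_r$ for all non-negative weights.*

**Proof:** Output the minimum of `Separate`$(\chi_0,r-1)$ over the at most $n^r$ labelings $\chi_0$ that use each of $r$ labels exactly once. The least value of $\lambda(\chi_0)$ is $\lambda_r$. By Lemma 5.2, it is enough to show that $w/\lambda_r$ is $(r-1)$-spread when $\lambda_r>0$.

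Consider a partition of weight $W$ into $q\ge r$ parts. The weights leaving the parts sum to $2W$. Keep the $r-1$ parts with the least weight leaving them, and merge the others. This gives an $r$-way cut of weight at most $2W(r-1)/q$. Hence $W\ge q\lambda_r/(2(r-1))$. □

## 7 Related Problems Need Large Circuits

The preceding results fail for the nearest relatives of the minimum cut problem. We deduce this from the lower bound for matching, which holds for a restricted set of inputs.

Color the $2k$ vertices of $K_{k,k}$ with two colors, using each an odd number of times. We call the graph of monochromatic edges an *odd graph*.

**Theorem 7.1 ([CGR+25], Theorem 1 and Section 3.3)** *A monotone Boolean circuit on the edges of $K_{k,k}$ that accepts every perfect matching and rejects every odd graph has size at least $2^{k^{1/3-o(1)}}$.*

**Corollary 7.2** *For a suitable $k=\Theta(n)$, each of the following properties of simple $n$-vertex graphs requires monotone Boolean circuits of size $2^{n^{1/3-o(1)}}$:*

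1. *an undirected graph has $\lambda(s,t)\ge k$;*
2. *a directed graph has at least $k$ arcs leaving every nonempty proper vertex set;*
3. *an undirected graph is $k$-vertex-connected.*

*The same bound holds for $(\min,\max,+)$-circuits that compute the undirected $s$-$t$ minimum cut value or the directed minimum cut value.*

**Proof:** Let $P$ and $Q$ be the sides of $K_{k,k}$. In an odd graph, each color class meets the two sides in different numbers of vertices. So one class consists of sets $P'\subseteq P$ and $Q'\subseteq Q$ with $|Q'|<|P'|$.

For the first property, join $s$ to all of $P$ and $t$ to all of $Q$. A perfect matching gives $k$ edge-disjoint paths from $s$ to $t$. In an odd graph, the cut around $\{s\}\cup P'\cup Q'$ has $k-|P'|+|Q'|<k$ edges.

For the second, we adapt the reduction used for $\mathcal P$-completeness in [KS96]. Replace each edge of the previous graph by two opposite arcs. Add new vertices to form disjoint sets $S^*\ni s$ and $T^*\ni t$ of size $k+1$, and include every arc with its head in $S^*$ or its tail in $T^*$. A nonempty proper vertex set that meets $T^*$, or omits a vertex of $S^*$, has at least $k$ of these arcs leaving it. The arcs leaving any other set correspond to an $s$-$t$ cut of the undirected graph, and every such cut arises in this way.

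For the third, make $P$ and $Q$ into cliques. Given a perfect matching, deleting fewer than $k$ vertices spares a matching edge, so the graph stays connected. Given an odd graph, deleting the fewer than $k$ vertices of $(P\setminus P')\cup Q'$ separates the nonempty sets $P'$ and $Q\setminus Q'$.

To reach exactly $n$ vertices, add isolated vertices in the first case and enlarge $S^*$ in the second. In the third, add a vertex adjacent to all of $P$ if $n$ is odd. Theorem 7.1 now gives all three bounds.

Finally, on inputs from $\{0,1\}$ every gate $g$ of a $(\min,\max,+)$-circuit has an integer value. Represent it by the bits $[g\ge j]$ for $0\le j\le k$. Then min becomes AND, max becomes OR, and
$$[g+g'\ge j]=\bigvee_{i=0}^j\ [g\ge i]\wedge[g'\ge j-i].$$
This gives a monotone Boolean circuit that is larger by a factor of $O(k^2)$. □

## 8 Limits on Weighted Circuits

The circuit of Theorem 5.3 uses max gates to solve a minimization problem. It also adds up its edges one at a time, although the Boolean circuit has small depth. We show that neither max gates nor polynomial depth can be avoided.

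Both proofs use *parse trees*. To form one, unfold the circuit into a tree and work down from the output, keeping both inputs of each $+$ gate and one input of each min or max gate. For any $w$, keeping inputs that attain each minimum and maximum gives a parse tree in which every node's value is the total weight of the leaves below it. We call such a tree *tight* for $w$.

### 8.1 Max Gates Are Necessary

**Theorem 8.1** *Every $(\min,+)$-circuit that computes $\lambda$ for all non-negative weights on $n$ vertices has size $2^{\Omega(n)}$.*

**Proof:** The output of a $(\min,+)$-circuit is the minimum total leaf weight of a parse tree. So the leaves of every parse tree contain a cut: if we give them weight 0 and all other edges weight 1, then $\lambda=0$.

Conversely, every cut $\delta(S)$ is the leaf set of some parse tree, with no edge repeated. To see this, give its edges weight 1 and all others weight $n^2$. Every other cut contains an edge of weight $n^2$, so $\lambda=|\delta(S)|$. A tight parse tree uses only edges of $\delta(S)$. It uses all of them because its leaves contain a cut, and therefore it uses each once.

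By the Chernoff bound and a union bound, for any constant $\epsilon>0$ and all large $n$ there is a family $\mathcal F$ of $2^{\Omega(n)}$ vertex sets such that any five of them divide $V$ into 32 regions of size $(1\pm\epsilon)n/32$. For each $S\in\mathcal F$, fix a parse tree as above. Descending toward the larger subtree, find a node whose leaf set $X_S$ holds between $1/3$ and $2/3$ of $\delta(S)$. Let $g(S)$ be its gate, and let $Y_S=\delta(S)\setminus X_S$. We show that at most seven sets share a gate.

For distinct $S,S'\in\mathcal F$, the two *$S'$-blocks* of $\delta(S)$ are the set of its edges inside $S'$ and the set of its edges inside $V\setminus S'$. These blocks and the two $S$-blocks of $\delta(S')$ are complete bipartite graphs. They join the four regions formed by $S$ and $S'$ in a cycle.

Suppose that $g(S)=g(S')$. Substituting one subtree for the other shows that $X_S\cup Y_{S'}$ is the leaf set of a parse tree, so it contains a cut. This cut has no edge inside any of the four regions, so it contains an entire block. The $S'$-blocks of $\delta(S)$ are disjoint from $Y_{S'}$, and the $S$-blocks of $\delta(S')$ are disjoint from $X_S$. Therefore
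$$X_S\text{ contains an }S'\text{-block of }\delta(S),\quad\text{or}\quad Y_{S'}\text{ contains an }S\text{-block of }\delta(S').\tag{2}$$

Now take blocks of $\delta(S)$ defined by four different sets $S'$. If the 32 regions had equal sizes, a random edge of $\delta(S)$ would lie in these blocks independently, with probability $1/4$ each. Together they therefore cover a fraction at least $1-(3/4)^4-O(\epsilon)$ of $\delta(S)$, which exceeds $2/3$ for small $\epsilon$. So each $S$ satisfies the first alternative of (2) for at most three sets $S'$, and each $S'$ satisfies the second for at most three sets $S$. If $p$ sets share a gate, counting ordered pairs gives $p(p-1)\le6p$, so $p\le7$. □

### 8.2 Polynomial Depth Is Necessary

The idea of the next proof is that a gate with a small value cannot distinguish large weights from very large ones. If that distinction determines the minimum cut, most of its small weights must be added, a few at a time, to sums that are already large.

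**Theorem 8.2** *If a $(\min,\max,+)$-circuit of size $Z$ and depth $D$ computes $\lambda$ for all non-negative real weights on $n$ vertices, then $D\log^2Z=\Omega(n)$. In particular $D=\Omega(n^{1/3})$, and circuits of polynomial size have depth $\Omega(n/\log^2n)$.*

**Proof:** Write $V=U\cup\{s,t\}$, with $|U|=k=n-2\ge4$. Give the edges inside $U$ positive weights $\epsilon_e$ of total less than 1, chosen so that they and the number 1 are linearly independent over the rationals. Call these edges *small*.

For $S\subseteq U$, define $w^S$ by giving weight $2n$ to the edges from $s$ to $S$ and from $t$ to $U\setminus S$, and weight 1 to all other edges at $s$ or $t$. Let $C_S$ be the set of small edges between $S$ and $U\setminus S$. Only one cut avoids the edges of weight $2n$, so
$$\lambda(w^S)=k+1+\epsilon(C_S).$$

Take a tight parse tree for $w^S$. By linear independence, its leaves are the edges of $C_S$, once each, together with $k+1$ leaves of weight 1. At most $(k+1)D$ internal nodes lie above a leaf of weight 1, and each has at most one child with no such leaf in its subtree. The maximal subtrees having only small leaves therefore divide $C_S$ into at most $(k+1)D$ *pieces*.

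By induction over the circuit, $\min(1,g)$ is determined at every gate $g$ by the numbers $\min(1,w_e)$. These numbers are the same for all the inputs $w^S$. The root of a piece $F$ has value $\epsilon(F)<1$, so it has this value for every $S$. By linear independence, the value determines $F$. Hence each gate is the root of at most one edge set, over all choices of $S$. In particular, at most $Z$ different sets with more than one edge occur as pieces.

Let $p=\lceil\log_2Z\rceil+2$, and choose $S$ uniformly at random. A simple graph with more than $p^2$ edges contains a forest with $p$ edges, so it lies within $C_S$ with probability at most $2^{-p}$. With probability at least $3/4$, then, every piece of $C_S$ has at most $p^2$ edges. Also, $|C_S|=k^2/4-(|S|-k/2)^2$, which is at least $k^2/8$ with probability at least $1/2$ by Chebyshev's inequality. Some $S$ has both properties, and for it
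$$k^2/8\le(k+1)Dp^2.$$
This proves the first claim. After deleting gates that do not feed the output we have $Z<2^D$, which gives $D=\Omega(n^{1/3})$. □

## 9 Conclusions

We have shown that the undirected minimum cut has monotone circuits of polynomial size, both as a Boolean threshold problem and as an exact function of real weights. The $s$-$t$ and directed versions do not. Several questions remain.

The first is the true size. Ordinary connectivity has monotone circuits of size $O(n^3)$, and we know of no reason why edge connectivity should need many more gates. A $(\min,\max,+)$-circuit with a small exponent, given by an explicit recurrence, would be a new kind of minimum cut algorithm.

The proof of Theorem 8.2 relies on the fact that a circuit cannot scale a value down. If gates that divide by 2 are allowed, can the exact minimum cut be computed in polynomial size and polylogarithmic depth?

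Finally, our use of Lemma 2.1 depends on each edge having only two endpoints. Does the edge connectivity of hypergraphs with arbitrarily large hyperedges have monotone circuits of size polynomial in the number of vertices and potential hyperedges?
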